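\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Limited Field of View Control on Weakly Connected Digraphs with Rate-Bounded Faults in Every Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a multi-robot system (MRS) with limited field of view (FOV) sensors can keep its sensing graph and tune its interaction gains when all of its FOV sensors and translational actuators are faulty. Sensor faults may be unbounded but have rate at most $L$ in the sensor frame, and actuator faults are bounded by $D$. Both bounds are known, and headings, initial relative positions and messages between neighbors are exact. Mukherjee et al.\ treat ultimate boundedness under graph conditions which, as we show, let each robot see at most one other. First, for analytic barrier potentials on any weakly connected digraph, we give a nonsingular adaptive law that converges to a critical point of the unweighted potential and to gains that are globally optimal there. We then add a small random sweep of the headings. Against an attacker with a positive reaction delay, and with probability as close to one as desired, all edges are kept, the inputs stay bounded, and the \emph{true} relative positions approach the fault-free ones at rate $O(1/t)$. If the available turn rate $\Omega$ exceeds an explicit threshold, the edges are also kept against an attacker without delay, with an error bound arbitrarily close to $2(L+2D)/\Omega$, or half of this on trees. Finally, we prove that the bound for trees is optimal and that the factor two cannot be lowered in general.
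\end{abstract}

\section{Introduction}

Robots that coordinate through cameras see only a part of their surroundings, and a robot that is seen need not see its observer. Potential fields are a convenient way to keep such directed interactions alive. In \cite{santilli19}, stability of a potential-based FOV controller is derived from positive semidefiniteness of a directed edge Laplacian. Later work uses communication to restore stability when directed interactions do not suffice \cite{santilli22}, or uses control barrier functions in place of potentials \cite{bertoncelli}.

Mukherjee, Santilli, Gasparri and Williams \cite{source} add gain tuning and fault resilience to this framework. Their Theorem~3 states convergence to a critical point with optimal gains. Their Theorem~4, which builds on \cite{chen}, allows bounded actuator faults and unbounded sensor faults of bounded rate. It concludes uniform ultimate boundedness (UUB), through a Lyapunov function evaluated at the estimated positions, and a finite $L_2$ gain for the estimation errors. Both theorems rely on the Laplacian condition, and the second also assumes a spanning tree rooted at the leader.

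Guarantees for the true state usually rest on redundancy. Against arbitrary attacks, more than half of the sensors of a linear plant must be sound \cite{fawzi}. With relative measurements, all sensors may carry \emph{constant} biases if the undirected measurement graph is not bipartite \cite{shi}. For the biased formations studied in \cite{geometric}, the true shape is unobservable without an external reference. The recent two-layer design of \cite{nemato} achieves asymptotic recovery on digraphs, but from actuator attacks only. We use no redundancy. A robot that turns makes the images of its neighbors move in a known way, and a fault of bounded rate can imitate this motion only to a limited extent.

Several ingredients are borrowed. Rotating a sensor to expose its bias is standard in inertial navigation \cite{kohler}. Random test signals that average out arbitrary bounded noise appear in \cite{granichin}, and secret excitation is used to detect or identify attacks in \cite{watermark,moving}. Our tracking layer adapts the edge-wise funnel coupling of \cite{lee} to inexact measurements. Our nominal analysis combines the {\L}ojasiewicz argument \cite{absil} with vanishing Tikhonov regularization \cite{attouch}.

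We assume exact headings, initial relative positions and neighbor messages, analytic barrier potentials, and known bounds on the actuator faults and on the rate of the sensor faults in the sensor frame. In this setting we make three contributions.
i) We remove the Laplacian and spanning tree conditions, as well as the singular term in the gain law of \cite{source}. On every weakly connected digraph the fault-free system converges to a single critical point of the unweighted potential, with optimal gains (Theorem~\ref{th:adaptive}).
ii) Our main result replaces UUB by exact fault rejection for the true relative positions, with all edges kept and bounded inputs. This holds with arbitrarily high probability against attackers with a reaction delay, which include all faults fixed in advance. Above a threshold on the turn rate, the same protocol has a worst-case error bound that does not depend on the size of the team (Theorem~\ref{th:main}).
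iii) We show that this bound is optimal on trees and that its constant is optimal over general digraphs (Theorem~\ref{th:lower}).

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:frame} examines the earlier graph condition. Sections~\ref{sec:adaptive} and~\ref{sec:resilient} develop the adaptive and the resilient controller. Section~\ref{sec:limits} contains the lower bounds and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Consider $n\ge2$ robots with states $s_i=[p_i^T,\theta_i]^T\in\R^3$, stacked in $\bs$. Without faults, $\dot p_i=u_{p_i}$ and $\dot\theta_i=u_{\theta_i}$. Let $R(\theta)$ be the planar rotation by $\theta$, and put $R_i=R(\theta_i)$ and $J=R(\pi/2)$. The position of robot $j$ relative to robot $i$ is $p_{ij}=p_j-p_i$ in the world frame and $z_{ij}=R_i^Tp_{ij}$ in the sensor frame. Norms are Euclidean, and differential relations hold almost everywhere.

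The FOV of robot $i$ is an open set $\mathcal T_i\subset\{z:0<\|z\|\le r\}$, for example an open triangle with a vertex at the robot. The digraph $\G=(\mathcal V,\E)$ lists the interactions to be maintained. An edge $(i,j)$ is \emph{kept} while $z_{ij}\in\mathcal T_i$. The \emph{clearance} of a configuration is
\[
\min_{(i,j)\in\E}\operatorname{dist}(z_{ij},\R^2\setminus\mathcal T_i).
\]
The out- and in-neighbors of $i$ form the sets $\N_i^+$ and $\N_i^-$. In the incidence matrix $\B$, the column of $(i,j)$ has $1$ in row $i$ and $-1$ in row $j$, and $\B_+$ retains only the positive entries. We call $\G$ a \emph{tree} if it is weakly connected and has $n-1$ edges, whatever their directions. In that case, deleting any row of $\B$ leaves an invertible matrix.

\begin{assumption}\label{as:graph}
$\G$ is weakly connected, and the two ends of each edge exchange messages without error or delay. Robot $i$ knows the time, its heading in a common frame, and $p_{ij}(0)$ for $j\in\N_i^+$.
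\end{assumption}

Bidirectional communication and fault-free headings are also assumed in \cite{source}. The values $p_{ij}(0)$ are available whenever the sensor faults vanish at $t=0$.

\section{Directed Coordination Framework}\label{sec:frame}

Each edge carries a potential $\bar V_{ij}$, and the objective of the team is $\bar V=\sum_{(i,j)\in\E}\bar V_{ij}$.

\begin{assumption}\label{as:pot}
$\bar V_{ij}$ is a nonnegative real-analytic function of $(z_{ij},\theta_i)\in\mathcal O_{ij}\times(\R/2\pi\mathbb Z)$ with compact sublevel sets, where $\mathcal O_{ij}\subseteq\mathcal T_i$ is open and contains $z_{ij}(0)$.
\end{assumption}

An example of the kind used in \cite{santilli19,source} is a sum of inverse powers of the distances to the sides of a triangle, plus a Gaussian term and a constant. By compactness, there is $\eta>0$ such that
\begin{equation}\label{eq:eta}
\bar V(\bs)\le\bar V(\bs(0))\ \Longrightarrow\ \bs\text{ has clearance at least }\eta.
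\end{equation}
We fix such an $\eta$. For triangles, any $\eta$ below the initial clearance is obtained by moving the three barriers inward by $\eta$.

\subsection{Scope of the Edge Laplacian Condition}

The analysis in \cite{source} requires the symmetric part of $\B^T\B_+$ to be positive semidefinite. Together with a spanning tree along which the followers sense the leader, this is very restrictive.

\begin{lemma}\label{lem:scope}
Suppose that $x^T\B^T\B_+x\ge0$ for all $x$ and that every follower has a directed path to the leader. Then $|\N_i^+|\le1$ for all $i$.
\end{lemma}

\begin{proof}
Let $i$ have distinct out-neighbors $j$ and $h$. One of them, say $j$, is a follower and hence has an out-edge $(j,l)$. Let $x$ have the entries $2,-2,1$ on $(i,j),(i,h),(j,l)$ and zero elsewhere. Then $\B_+x$ is the $j$th unit vector and $(\B x)_j=-1$, so $x^T\B^T\B_+x=-1$.
\end{proof}

\section{Distributed Adaptive FOV Control}\label{sec:adaptive}

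This section treats the fault-free system. Its trajectory will later serve as the reference for the resilient controller.

\subsection{Descent-Based Adaptive Control Design}

We retain the command and the interaction cost of \cite{source}. With $m_{ij}=-\nabla_{p_i}\bar V_{ij}$, $A_{ij}=p_{ij}p_{ij}^T/\|p_{ij}\|^2$ and gains $\bk\in\R^{|\E|}$, they are
\begin{align}
\bar u_i&=[\bar u_{p_i}^T,\bar u_{\theta_i}]^T=-\sum_{j\in\N_i^+}k_{ij}\nabla_{s_i}\bar V_{ij},\\
F(\bs,\bk)&=\tfrac12\sum_{(i,j)\in\E}\|A_{ij}\bar u_{p_i}-m_{ij}\|^2 .
\end{align}
The weighted potential is $\hat V(\bs,\bk)=\sum k_{ij}\bar V_{ij}$.

In \cite{source}, descent is enforced by a term in the gain law that divides by $\bar V_{ij}+\partial F/\partial k_{ij}$. For a single edge this equals $\bar V_{ij}+(k_{ij}-1)\|A_{ij}m_{ij}\|^2$, which vanishes at some gain whenever $A_{ij}m_{ij}\neq0$. We enforce descent on the velocity instead. Fix $c>1$, let $g_i=\nabla_{s_i}\bar V$, and let $v_i$ be the point nearest to $\bar u_i$ in
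\begin{equation}\label{eq:ball}
\mathcal D_i=\{v\in\R^3:\|v\|^2+\|g_i\|^2\le-2c\,g_i^Tv\}.
\end{equation}
This is the ball with center $-cg_i$ and radius $\sqrt{c^2-1}\,\|g_i\|$, so $v_i$ is locally Lipschitz in $(\bs,\bk)$. A given command with $g_i^T\bar u_i<0$ is left unchanged if $c$ is large enough. For a speed limit $\nu>0$, the adaptive law is
\begin{equation}\label{eq:law}
\begin{aligned}
\dot s_i&=v_i/\max\{1,\|v_i\|/\nu\},\\
\dot\bk&=-\nabla_{\bk}F-\epsilon(t)(\bk-\one),\qquad \epsilon(t)=1/\log(2+t).
\end{aligned}
\end{equation}
Robot $i$ computes $g_i$ from its own edges and one message from each in-neighbor. The update of $k_{ij}$ involves only the out-edges of $i$.

\subsection{Adaptive Control Convergence Analysis}

We use the {\L}ojasiewicz inequality \cite{absil}: if $f$ is real analytic near $a$, there are $C>0$ and $\alpha\in(\frac12,1)$ such that $|f-f(a)|^\alpha\le C\|\nabla f\|$ near $a$.

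\begin{theorem}\label{th:adaptive}
Under Assumptions~\ref{as:graph} and~\ref{as:pot}, and for any $\bk(0)$, the solution of \eqref{eq:law} exists for all $t\ge0$, has clearance at least $\eta$, and converges to a point $(\bs_f,\bk_f)$. Here $\bs_f$ is a critical point of $\bar V$, and $\bk_f$ is the global minimizer of $F(\bs_f,\cdot)$ nearest to $\one$. If $\G$ is a tree, or if $|\N_i^+|\le1$ for all $i$, then $\bk_f=\one$, so that $\bs_f$ is also a critical point of $\hat V(\cdot,\bk_f)$.
\end{theorem}

\begin{proof}
\emph{Existence.} By \eqref{eq:ball}, $g_i^Tv_i\le-\|g_i\|^2/(2c)$ and $\|v_i\|\le2c\|g_i\|$. Thus $\bar V$ is nonincreasing and \eqref{eq:eta} applies. All functions in \eqref{eq:law} are invariant under common translations and under shifts of a heading by $2\pi$. Up to these symmetries, $\bs(t)$ stays in
\[
K=\{\bs:\bar V(\bs)\le\bar V(\bs(0)),\ p_1=0,\ |\theta_i|\le\pi\},
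\]
which is compact because $\G$ is weakly connected. The gain equation is affine in $\bk$ with bounded coefficients, so the solution is global. Since $g=\nabla\bar V$ is bounded on $K$, there is $c_1>0$ with
\begin{equation}\label{eq:descent}
\dot{\bar V}\le-c_1\|g\|^2,\qquad\|\dot\bs\|\le2c\|g\|.
\end{equation}

\emph{State.} Let $V_f=\lim\bar V(\bs(t))$ and $E=\bar V(\bs(t))-V_f$. If $E$ reaches zero, then $\bs$ is constant from that time on, by \eqref{eq:descent}. Otherwise, cover $K\cap\{\bar V=V_f\}$ by finitely many {\L}ojasiewicz neighborhoods. This gives $E^\alpha\le C\|g\|$ for all large $t$, with one $C$ and one $\alpha\in(\frac12,1)$. By \eqref{eq:descent}, for some $c_2,c_3>0$,
\[
-\tfrac{d}{dt}E^{1-\alpha}\ge c_2\|\dot\bs\|,\qquad \dot E\le-c_3E^{2\alpha}.
\]
The first inequality shows that $\bs$ has a limit $\bs_f$, with $\|\bs-\bs_f\|\le E^{1-\alpha}/c_2$. The second gives $E=O(t^{-1/(2\alpha-1)})$. In either case,
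\begin{equation}\label{eq:fast}
\|\bs(t)-\bs_f\|/\epsilon(t)\to0.
\end{equation}
Moreover $g(\bs_f)=0$, because $\int_0^\infty\|g\|^2dt<\infty$.

\emph{Gains.} Write $\nabla_\bk F=H(\bs)\bk-h(\bs)$, where $H\succeq0$ and $h$ are smooth, and put $H_f=H(\bs_f)$. The minimizers of the least-squares cost $F(\bs_f,\cdot)$ form a nonempty affine space parallel to $\ker H_f$. The one nearest to $\one$ therefore satisfies $H_f\bk_f=h(\bs_f)$ and $\bk_f-\one=H_fa$ for some vector $a$. For $\tilde\bk=\bk-\bk_f$ we obtain
\begin{align*}
\dot{\tilde\bk}&=-H(\tilde\bk+\epsilon a)-\epsilon\tilde\bk+\rho,\\
\rho&=h-H\bk_f+\epsilon(H-H_f)a=O(\|\bs-\bs_f\|).
\end{align*}
Since $\tilde\bk^TH(\tilde\bk+\epsilon a)\ge-\epsilon^2a^THa/4$,
\[
\tfrac{d}{dt}\|\tilde\bk\|^2\le-\epsilon\Big(\|\tilde\bk\|^2-\tfrac{\epsilon}{2}a^THa-\|\rho\|^2/\epsilon^2\Big).
\]
The last two terms in parentheses tend to zero by \eqref{eq:fast}, and $\int_0^\infty\epsilon\,dt=\infty$. Hence $\tilde\bk\to0$.

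\emph{Special graphs.} At $\bs_f$, the stacked vector $m$ of the $m_{ij}$ satisfies $(\B\otimes I_2)m=0$. On a tree this forces $m=0$, and then $F(\bs_f,\cdot)\equiv0$. If all out-degrees are at most one, $F$ equals $\frac12\sum(k_{ij}-1)^2\|A_{ij}m_{ij}\|^2$ plus a term independent of $\bk$. In both cases $\one$ is a minimizer.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:scope}, the last clause recovers the conclusion of \cite[Thm.~3]{source} on every graph admitted in \cite[Thm.~4]{source}. On graphs outside that clause we reach an equilibrium of the underlying objective $\bar V$, and we do not claim that it is critical for $\hat V(\cdot,\bk_f)$.
\end{remark}

\section{Resilient Control Design}\label{sec:resilient}

We now let faults act on every robot:
\begin{equation}\label{eq:faults}
\dot p_i=u_{p_i}+\delta_i^u,\qquad \hat p_i=p_i+\delta_i^p,\qquad y_{ij}=z_{ij}+\delta_{ij}.
\end{equation}
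The first two equations are the fault model of \cite{source}. The third describes the FOV reading, which is available while the edge $(i,j)$ is kept. Some such measurement is indispensable: by Remark~\ref{rem:frame} below, no protocol can keep the true edges using the $\hat p_i$ alone. One robot $\ell$ is the leader. Its input $u_{p_\ell}$ is an arbitrary bounded measurable signal, which it reports to its neighbors. In a team without a leader, any robot can take this role.

\begin{assumption}\label{as:fault}
For known $L,D>0$, each $\delta_{ij}$ is Lipschitz with $\|\dot\delta_{ij}\|\le L$, and each $\delta_i^u$ is measurable with $\|\delta_i^u\|\le D$. The faults $\delta_i^p$ are arbitrary.
\end{assumption}

We call such faults \emph{admissible} and write $M=L+2D$. No bound is placed on $\delta_{ij}$ itself.

The robots integrate \eqref{eq:law} in software from the true initial configuration, which requires only relative positions and headings. We denote this deterministic reference by $\bar p_i,\bar\theta_i,\bar p_{ij},\bar z_{ij}$. The protocol has three further parameters: a sweep rate $\omega>\nu$, a width $\psi>0$ and an integer $\gamma_0\ge1$. Put $\gamma(t)=\gamma_0+\lfloor t\rfloor$.

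\emph{Sweep.} Divide each interval $[m,m+1)$, $m=0,1,\dots$, into $\gamma(m)^4$ equal \emph{slots}. At the start of each slot, robot $i$ tosses an independent fair coin $\xi\in\{-1,1\}$. It sets $\sigma_i=\xi$ on the first half of the slot and $\sigma_i=-\xi$ on the second half, and applies
\begin{equation}\label{eq:sweep}
u_{\theta_i}=\dot{\bar\theta}_i+\omega\sigma_i .
\end{equation}
Consequently,
\begin{equation}\label{eq:heading}
|u_{\theta_i}|\le\omega+\nu,\qquad|\theta_i-\bar\theta_i|\le\omega\gamma^{-4}.
\end{equation}

\emph{Observer.} For $j\in\N_i^+$ let $u_{ij}=u_{p_j}-u_{p_i}$. Robot $i$ estimates $p_{ij}$ by $q_{ij}$, where $q_{ij}(0)=p_{ij}(0)$ and
\begin{equation}\label{eq:obs}
\dot q_{ij}=u_{ij}+\frac{\gamma\sigma_i}{\omega}J\big(R_i\dot y_{ij}-u_{ij}+u_{\theta_i}Jq_{ij}\big).
\end{equation}
The reading need not be differentiated. On each half slot, the variable $q_{ij}-(\gamma\sigma_i/\omega)JR_iy_{ij}$ obeys an equation without $\dot y_{ij}$, and it is reset between half slots to keep $q_{ij}$ continuous. The sensor fault is estimated by $\hat\delta_{ij}=y_{ij}-R_i^Tq_{ij}$.

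\emph{Tracking.} With $\zeta_{ij}=q_{ij}-\bar p_{ij}$, $\lambda(\zeta)=\zeta/(1-\|\zeta\|^2/\psi^2)$ and $\lambda_{ij}=\lambda(\zeta_{ij})$, each follower applies
\begin{equation}\label{eq:track}
u_{p_i}=\dot{\bar p}_i+\gamma\Big(\sum_{j\in\N_i^+}\lambda_{ij}-\sum_{j\in\N_i^-}\lambda_{ji}\Big).
\end{equation}

Before the main theorem we give one definition and two lemmas.

\begin{definition}\label{def:delay}
Let $\tau>0$. A \emph{$\tau$-delayed attack} is a random choice of admissible faults whose restriction to $[0,t]$ is, for every $t$, a measurable function of the coins tossed before time $t-\tau$ and of a random element independent of all coins.
\end{definition}

Such an attacker may know the protocol and observe the entire MRS with delay $\tau$. Faults fixed in advance, such as the ramp and the sinusoid simulated in \cite{source}, are $\tau$-delayed for every $\tau$.

In the lemmas we treat the readings as always available. The proof of the theorem will show that no edge is lost, which justifies this. Put $e_{ij}=q_{ij}-p_{ij}$, $\delta^u_{ij}=\delta_j^u-\delta_i^u$ and $d_{ij}=\delta^u_{ij}+R_i\dot\delta_{ij}$. Then $\|d_{ij}\|\le M$ and $\|\hat\delta_{ij}-\delta_{ij}\|=\|e_{ij}\|$. Differentiating $y_{ij}$ gives
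\[
R_i\dot y_{ij}=-u_{\theta_i}Jp_{ij}+u_{ij}+d_{ij}.
\]
We insert this in \eqref{eq:obs} and use $J^2=-I$ and $\sigma_i^2=1$ to get
\begin{equation}\label{eq:err}
\dot e_{ij}=-\gamma e_{ij}+\frac{\gamma\sigma_i}{\omega}\big(Jd_{ij}-\dot{\bar\theta}_ie_{ij}\big)-\delta^u_{ij},
\end{equation}
with $e_{ij}(0)=0$. This linear equation does not involve the translational inputs, and it defines $e_{ij}$ for all $t\ge0$.

\begin{lemma}\label{lem:obs}
(a) For all admissible faults and all coin outcomes,
\begin{equation}\label{eq:sure}
\|e_{ij}(t)\|\le\varrho_0:=\frac{M+2D\omega/\gamma_0}{\omega-\nu},
\end{equation}
and, on every interval $[0,T]$,
\begin{equation}\label{eq:L2}
\|e_{ij}\|_{L_2}\le\frac{\|\dot\delta_{ij}\|_{L_2}+(1+\omega/\gamma_0)\|\delta^u_{ij}\|_{L_2}}{\omega-\nu}.
\end{equation}
(b) There is $C_*$, depending only on $L,D,\omega,\nu$, such that under any $\tau$-delayed attack, almost surely,
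\begin{equation}\label{eq:random}
\max_{(i,j)\in\E}\|e_{ij}(t)\|\le C_*/\gamma(t)
\end{equation}
for all large $t$. If $\gamma_0^{-4}\le\tau$, then \eqref{eq:random} holds for all $t\ge0$ with probability at least $1-4|\E|\sum_{l\ge\gamma_0}l^4\exp(-l/2)$.
\end{lemma}

\begin{proof}
Fix an edge and drop its indices.

(a) Let $f=\|\dot\delta\|+(1+\omega/\gamma_0)\|\delta^u\|$, so that $f\le(\omega-\nu)\varrho_0$. From \eqref{eq:err} and $|\dot{\bar\theta}|\le\nu$,
\[
\frac{\omega}{2\gamma}\frac{d}{dt}\|e\|^2\le\|e\|\big(f-(\omega-\nu)\|e\|\big).
\]
This proves \eqref{eq:sure}. Since $1/\gamma$ is a nonincreasing step function and $e(0)=0$, summation by parts shows that the left side has a nonnegative integral over $[0,T]$. Thus $(\omega-\nu)\int\|e\|^2\le\int\|e\|f$, and \eqref{eq:L2} follows from the Cauchy--Schwarz inequality.

(b) Below, $C$ denotes constants that depend only on $L,D,\omega,\nu$. Consider an interval $[m,m+1]$ on which $\gamma=\gamma_0+m$ satisfies $\gamma^{-4}\le\tau$. Let $w=Jd-\dot{\bar\theta}e$. On the slot that starts at $t_k$, define
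\[
w^0(t)=J\big(\delta^u(t)+R(\bar\theta(t))\dot\delta(t)\big)-\dot{\bar\theta}(t)e(t_k).
\]
By (a), both $w$ and $w^0$ are bounded in norm by
\[
\bar w=M+\nu(M+2D\omega)/(\omega-\nu),
\]
and \eqref{eq:err} gives $\|\dot e\|\le C\gamma$. With \eqref{eq:heading}, it follows that $\|w-w^0\|\le C\gamma^{-3}$. Variation of constants now yields, for $t\in[m,m+1]$,
\begin{equation}\label{eq:voc}
\|e(t)\|\le\exp(-\gamma(t-m))\|e(m)\|+\frac{\|Z(t)\|}{\omega}+\frac C\gamma,
\end{equation}
where
\[
Z(t)=\gamma\int_m^t\exp(-\gamma(t-t'))\,\sigma(t')w^0(t')\,dt'.
\]

Let $\mathcal F_k$ be generated by the attacker's own randomness and all coins tossed before $t_k$. By Definition~\ref{def:delay}, the faults up to the end of slot $k$ are $\mathcal F_k$-measurable. Hence so are $e(t_k)$ and the restriction of $w^0$ to that slot. The coin $\xi_k$ of the slot is independent of $\mathcal F_k$. If $t$ is the end of a slot, then $Z(t)=\sum_k\xi_kY_k$, summed over the slots in $[m,t]$, where $Y_k$ is $\mathcal F_k$-measurable and
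\[
\|Y_k\|\le\bar wa_k,\qquad a_k=\gamma\int_{\text{slot }k}\exp(-\gamma(t-t'))\,dt'.
\]
Since $\sum a_k\le1$ and $a_k\le\gamma^{-3}$, we have $\sum a_k^2\le\gamma^{-3}$.

Azuma's inequality \cite{azuma} states that martingale differences with $|X_k|\le c_k$ satisfy $\Pr(|\sum X_k|\ge x)\le2\exp(-x^2/(2\sum c_k^2))$. So a given coordinate of $Z(t)$ exceeds $\bar w/\gamma$ in modulus with probability at most $2\exp(-\gamma/2)$. Call the interval \emph{good} if this happens for no coordinate, slot end or edge. It fails to be good with probability at most
\begin{equation}\label{eq:bad}
4|\E|\gamma^4\exp(-\gamma/2).
\end{equation}
Within a slot, $\|Z\|$ increases by at most $\bar w\gamma^{-3}$. Hence $\|Z\|\le3\bar w/\gamma$ throughout a good interval.

By \eqref{eq:voc} and \eqref{eq:sure}, a good interval ends with
\[
\|e(m+1)\|\le\varrho_0\exp(-\gamma)+C/\gamma\le C/(\gamma+1).
\]
Applying \eqref{eq:voc} again, we find that \eqref{eq:random} holds on every good interval that either follows a good interval or starts at $t=0$. The bounds \eqref{eq:bad} are summable over $m$. The Borel--Cantelli lemma gives the first claim, and a union bound gives the second.
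\end{proof}

The estimates $q_{ij}$ need not add up to zero around a cycle, so the $\zeta_{ij}$ cannot in general all be driven to zero. The next lemma shows that \eqref{eq:track} works as soon as $\psi$ exceeds the estimation error.

\begin{lemma}\label{lem:track}
Suppose that $\|e_{ij}(t)\|\le\varrho$ for all edges and all $t$, and that either $\psi>\varrho$ or $\G$ is a tree. Then the closed loop has a unique solution on $[0,\infty)$, and $\|p_{ij}-\bar p_{ij}\|<\psi+\varrho$ on every edge. If also $e_{ij}=O(1/t)$ for all edges, then $p_{ij}-\bar p_{ij}=O(1/t)$ and the inputs are bounded.
\end{lemma}

\begin{proof}
Let $x_i=(p_i-\bar p_i)-(p_\ell-\bar p_\ell)$, and stack these vectors for $i\ne\ell$ in $x$. Then $x_\ell=0$, $x_{ij}:=x_j-x_i=p_{ij}-\bar p_{ij}$ and $\zeta_{ij}=x_{ij}+e_{ij}$. On the domain where all $\|\zeta_{ij}\|<\psi$, define
\[
W=-\frac{\psi^2}{2}\sum_{(i,j)\in\E}\log\Big(1-\frac{\|\zeta_{ij}\|^2}{\psi^2}\Big),
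\]
and put $G=\nabla_xW$ and $\Lambda=\sum\|\lambda_{ij}\|$. Since $\nabla_{\zeta_{ij}}W=\lambda_{ij}$, the law \eqref{eq:track} gives
\begin{equation}\label{eq:x}
\dot x=-\gamma G+\beta,\qquad\beta_i=\delta_i^u-\dot p_\ell+\dot{\bar p}_\ell,
\end{equation}
with $\beta$ bounded and $x(0)=0$. There is a unique maximal solution in the domain. Along it $\|x_{ij}\|<\psi+\varrho$, so $x$ is bounded by connectivity.

We claim that $\Lambda\le C(1+\|G\|)$ for a constant $C$. On a tree this holds because $G$ is an invertible linear function of the $\lambda_{ij}$. If $\psi>\varrho$, we use
\[
\|\lambda(\zeta)\|(\psi-\|\zeta\|)=\frac{\psi^2\|\zeta\|}{\psi+\|\zeta\|}\le\frac{\psi^2}{2}
\]
to obtain
\begin{align*}
G^Tx=\sum\lambda_{ij}^T(\zeta_{ij}-e_{ij})&\ge\sum\|\lambda_{ij}\|(\|\zeta_{ij}\|-\varrho)\\
&\ge(\psi-\varrho)\Lambda-|\E|\psi^2/2 .
\end{align*}
The claim follows because $x$ is bounded.

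On a bounded time interval, $\dot e_{ij}$ is bounded by \eqref{eq:err}. There, for a constant $C'$,
\[
\dot W=G^T\dot x+\sum\lambda_{ij}^T\dot e_{ij}\le-\|G\|^2+C'(1+\|G\|).
\]
The right side is bounded above. So $W$ is bounded on bounded intervals, no $\|\zeta_{ij}\|$ approaches $\psi$ in finite time, and the solution is global.

Now let $e_{ij}=O(1/t)$. For large $t$ we have $\|e_{ij}\|\le\psi/2$, and hence $\|\lambda(e_{ij})\|\le2\|e_{ij}\|$. The Jacobian of $\lambda$ is symmetric and at least $I$ on the open disc of radius $\psi$. Therefore
\[
\lambda_{ij}^Tx_{ij}\ge\|x_{ij}\|^2+\lambda(e_{ij})^Tx_{ij}\ge\|x_{ij}\|^2-2\|e_{ij}\|\|x_{ij}\|.
\]
By connectivity, $\sum\|x_{ij}\|^2\ge c_4\|x\|^2$ for some $c_4>0$. Also $\gamma(t)\ge t$, and $\gamma e_{ij}$ is bounded. Thus \eqref{eq:x} gives $\frac{d}{dt}\|x\|\le-c_4t\|x\|+c_5$ for some $c_5$ and all large $t$. When also $t^2\ge2/c_4$,
\[
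\tfrac{d}{dt}\big(t\|x\|\big)\le t\big(c_5-\tfrac{c_4}{2}\,t\|x\|\big),
\]
so $x=O(1/t)$. Then $\zeta_{ij}=O(1/t)$, and $\gamma\lambda_{ij}$ is bounded for large $t$. It is bounded on every bounded interval because $W$ is.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:graph}--\ref{as:fault} hold, and let the MRS run \eqref{eq:sweep}, \eqref{eq:obs} and \eqref{eq:track} with any $\omega>\nu>0$.

i) Let $\tau>0$, $P_0\in(0,1)$ and $\psi=\eta/2$. For all sufficiently large $\gamma_0$, and under every $\tau$-delayed attack, the following holds with probability at least $1-P_0$. All edges are kept for all $t\ge0$, the inputs are bounded, and for all edges and robots
\begin{equation}\label{eq:exact}
p_{ij}-\bar p_{ij},\quad\theta_i-\bar\theta_i,\quad\hat\delta_{ij}-\delta_{ij}\quad\text{are }O(1/t).
\end{equation}
In particular, the true configuration converges, up to a common translation, to the point $\bs_f$ of Theorem~\ref{th:adaptive}, and the gains converge to $\bk_f$.

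ii) Let $\kappa=1$ if $\G$ is a tree and $\kappa=2$ otherwise, and suppose that
\begin{equation}\label{eq:threshold}
\kappa\,\frac{L+2D}{\omega-\nu}<\mu<\eta .
\end{equation}
There is $\psi$ such that the following holds for all sufficiently large $\gamma_0$. For all admissible faults and all coin outcomes, every edge is kept and $\|p_{ij}-\bar p_{ij}\|\le\mu$ for all $t\ge0$. Under an attack with any positive delay, the inputs are moreover bounded and \eqref{eq:exact} holds, almost surely.

iii) While the closed loop is defined and the edges are kept, the true errors $q_{ij}-p_{ij}$ and $\hat\delta_{ij}-\delta_{ij}$ obey the $L_2$ bound \eqref{eq:L2}, which does not depend on $\G$.
\end{theorem}

\begin{proof}
We have $z_{ij}-\bar z_{ij}=R_i^T(p_{ij}-\bar p_{ij})+(R_i-R(\bar\theta_i))^T\bar p_{ij}$. Whenever Lemma~\ref{lem:track} applies, it follows from \eqref{eq:heading} that
\begin{equation}\label{eq:margin}
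\|z_{ij}-\bar z_{ij}\|<\psi+\varrho+r\omega\gamma_0^{-4}.
\end{equation}
The reference has clearance at least $\eta$. If the right side of \eqref{eq:margin} is below $\eta$, all edges are kept, all readings are available, and the solution analyzed in the lemmas is the actual one.

i) Put $\varrho=C_*/\gamma_0$. Take $\gamma_0$ so large that $\gamma_0^{-4}\le\tau$, that $\varrho+r\omega\gamma_0^{-4}<\eta/2$, and that the failure probability in Lemma~\ref{lem:obs}(b) is at most $P_0$. On the event that \eqref{eq:random} holds for all $t$, we have $\|e_{ij}\|\le\varrho<\psi$ and $e_{ij}=O(1/t)$. The claims follow from Lemma~\ref{lem:track}, \eqref{eq:heading}, \eqref{eq:margin} and Theorem~\ref{th:adaptive}.

ii) Let $\varrho_\infty=M/(\omega-\nu)$. By \eqref{eq:threshold}, we can choose $\psi$ with $(\kappa-1)\varrho_\infty<\psi<\mu-\varrho_\infty$. As $\gamma_0\to\infty$, $\varrho_0$ tends to $\varrho_\infty$. For large $\gamma_0$, therefore, $\psi+\varrho_0+r\omega\gamma_0^{-4}<\mu$, and $\varrho_0<\psi$ if $\kappa=2$. By \eqref{eq:sure}, Lemma~\ref{lem:track} applies with $\varrho=\varrho_0$ to all faults and coins. The almost sure claim follows from Lemma~\ref{lem:obs}(b) and the last part of Lemma~\ref{lem:track}.

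iii) This is Lemma~\ref{lem:obs}(a).
\end{proof}

\begin{remark}
Part i) holds at arbitrarily small turn rates, however large $L$ and $D$ are. In part ii), neither $\psi$ nor $\gamma_0$ depends on $n$, on the speed of the leader or on the attacker's delay. The cost of exact rejection is bandwidth, since the sweep reverses ever more often. This uses the first-order heading model of \cite{source} and the absence of measurement noise beyond Assumption~\ref{as:fault}.
\end{remark}

\section{Limits of Resilience}\label{sec:limits}

We now show that Theorem~\ref{th:main}(ii) leaves little room for improvement. A \emph{protocol} is any causal rule, possibly centralized, that computes the inputs from the initial state, the headings, the leader's input, the $\hat p_i$, and the $y_{ij}$ for $(i,j)\in\E$. Its closed loop is assumed to have a unique solution when the faults are prescribed functions of time and of the headings. If it is randomized, we fix its coins, as is appropriate for a guarantee that must hold for all outcomes. It is \emph{safe} if it keeps all edges for all time under all admissible faults.

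The arguments use one substitution. Take a run with positions $p_i^0$, and Lipschitz curves $b_i(t)\in\R^2$ with $b_i(0)=0$. Replace the faults of the run by
\begin{equation}\label{eq:mask}
\delta_i^u+\dot b_i,\qquad\delta_i^p-b_i,\qquad\delta_{ij}-R_i^T(b_j-b_i).
\end{equation}
By \eqref{eq:faults}, the same inputs now produce the positions $p_i^0+b_i$ and the same readings. So this is again a run of the protocol, as long as neither run has lost an edge. We write $\chi(t)=\min\{t/T,1\}$, with $T$ large.

\begin{theorem}\label{th:lower}
Let $\G$ be weakly connected, let $L,D>0$, and fix the leader's input. Consider a safe protocol with $|u_{\theta_i}|\le\Omega$ for all $i$, where $\Omega>0$. For any prescribed trajectories $p_i^*(t)$, let
\[
\Delta=\sup_{\text{admissible faults}}\ \limsup_{t\to\infty}\ \max_{(i,j)\in\E}\|p_{ij}-p^*_{ij}\|.
\]
i) On every such graph, $\Delta\ge L/\Omega$ and $\Omega\ge L/\eta^*$, where $\eta^*$ is the supremum of the clearance over all configurations.

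ii) On every tree, $\Delta\ge(L+2D)/\Omega$.

iii) On the directed cycle with $n$ robots, $\Delta\ge(2-2/n)L/\Omega$.
\end{theorem}

\begin{proof}
Fix $0<a<L/\Omega$. For a constant vector $v$ with $\|v\|\le a$, the signal $\chi R_i^Tv$ has rate at most $(\Omega+1/T)a$. This is at most $L$ for large $T$.

i) Start from the fault-free run and pick an edge $(i,j)$. Put $b_j=\chi v$ with $\|v\|\le a$, and $b_h=0$ for $h\neq j$. The faults \eqref{eq:mask} are admissible for large $T$, uniformly in $v$, and $p_{ij}=p^0_{ij}+v$ for $t\ge T$. Comparing $v$ with $-v$ gives $\Delta\ge a$. Since the protocol is safe, $\mathcal T_i$ contains the disc of radius $a$ about the fault-free value of $z_{ij}(T)$. This holds for every edge, so $\eta^*\ge a$. Let $a\to L/\Omega$.

ii) Start again from the fault-free run, pick an edge $(i,j)$, and fix $0<a'<2D/\Omega$. Let $R_*$ be a limit point of $R_i(t)$ as $t\to\infty$. For a unit vector $v$, put
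\[
w=\chi\,(av+a'R_iR_*^Tv),
\]
so that $\limsup\|w\|=a+a'$. Deleting $(i,j)$ splits the tree in two. Set $b_h=w/2$ on the part containing $j$ and $b_h=-w/2$ on the other. The only FOV fault in \eqref{eq:mask} is $\delta_{ij}=-\chi(aR_i^Tv+a'R_*^Tv)$, and
\[
\|\dot\delta_{ij}\|\le\Omega a+\frac{a+a'}{T},\qquad2\|\dot b_h\|\le\Omega a'+\frac{a+a'}{T}.
\]
These faults are admissible for large $T$, and so are those for $-w$. The two runs have $p_{ij}=p_{ij}^0\pm w$, whence $\Delta\ge a+a'$. Let $a\to L/\Omega$ and $a'\to2D/\Omega$.

iii) Fix a unit vector $v$. Start from the run with $\delta_{ij}=(1-2/n)a\chi R_i^Tv$ on every edge and no other faults. The vectors $p^0_{ij}-p^*_{ij}$ add up to zero around the cycle. Hence some edge has $v^T(p^0_{ij}-p^*_{ij})\ge0$ at arbitrarily large times. Choose $b_1=0$ and
\[
b_j-b_i=\begin{cases}(2-2/n)a\chi v&\text{on that edge},\\-(2/n)a\chi v&\text{on all other edges},\end{cases}
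\]
which is possible because these differences add up to zero. The FOV faults in \eqref{eq:mask} are $\mp a\chi R_i^Tv$, and $\|\dot b_h\|\le2a/T$. They are admissible for large $T$, whichever edge was selected. On the selected edge, $v^T(p_{ij}-p^*_{ij})\ge(2-2/n)a$ at arbitrarily large times. Let $a\to L/\Omega$.
\end{proof}

Our protocol has turn rate at most $\Omega=\omega+\nu$, and $\nu$ can be taken arbitrarily small without affecting $\eta$. On a tree with $(L+2D)/\Omega<\eta$, the infimum of the achievable worst-case errors is therefore exactly $(L+2D)/\Omega$. Long cycles with small $D/L$ show that $\kappa=2$ cannot be replaced by a smaller universal constant. Part i) shows that, at a bounded turn rate, exact rejection cannot be guaranteed for all faults and all coins. Some restriction such as Definition~\ref{def:delay} is thus necessary for \eqref{eq:exact}.

\begin{remark}\label{rem:frame}
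Apply \eqref{eq:mask} to the fault-free run with $b_j=\chi v$ for one robot $j$, where $\|v\|>2r$. By time $T$, one of the two runs has lost an edge. Yet the actuator fault, the rate of $\delta_j^p$, and the rates of the FOV faults expressed in the world frame are all at most $\|v\|/T$, which is arbitrarily small. So no protocol is safe if it reads only the $\hat p_i$, even when the $\delta_i^p$ have bounded rate as in \cite{source}. Nor is any protocol safe if the rate bound is imposed on $R_i\delta_{ij}$ instead of $\delta_{ij}$. This is why Assumption~\ref{as:fault} is stated in the sensor frame.
\end{remark}

\section{Conclusion}\label{sec:concl}

We extended adaptive limited FOV control to all weakly connected digraphs and made it resilient to unbounded, rate-bounded faults in every FOV sensor, together with bounded faults in every translational actuator. Given exact headings, initial relative positions and messages, a random sweep rejects these faults exactly, with high probability, when the attacker reacts with a delay. Without a delay, and above a threshold on the turn rate, the worst-case error is inversely proportional to that rate, with a constant that is optimal on trees. The results are analytical. Their extension to heading faults, rotational inertia and broadband noise, and their experimental evaluation, are left open.

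\end{document}
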